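\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{remark}
\newtheorem{example}[lemma]{Example}
\newtheorem*{kolm}{Superposition Theorem}
\newtheorem*{borsuk}{Borsuk--Ulam Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\TL}{\mathrm{TL}}
\newcommand{\Inv}{\mathrm{Inv}}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\good}{\mathrm{good}}
\newcommand{\bad}{\mathrm{bad}}
\newcommand{\Dia}{\mathop\lozenge}

\title{On the completeness of summation for \\
continuous global feature map transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which transformations of real node features can be computed, exactly and on all graphs at once, by a finite network of summations and continuous activation functions. Two conditions are evidently necessary: the transformation must be continuous in the features, and it must be invariant under a bounded number of rounds of some Weisfeiler--Leman test. We prove that they are sufficient. For every $k\ge2$, each continuous transformation invariant under $t$ rounds of the $k$-variable test is defined by a tensor language expression with $k+1$ variables and depth $t+2$. The size of the expression depends only on $k$, $t$ and the feature dimension. No bound on the graphs or on the features is assumed. We also prove that the extra variable is necessary for every $k$, even for approximation. Finally, we answer a question of Geerts, Steegmans and Van den Bussche: the maximum over the neighbors is not expressible in MPLang. By our main theorem, it is expressible with three variables.
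\end{abstract}

\section{Introduction}

A graph neural network (GNN) has a fixed architecture, but it can be run on graphs of any size. To understand GNNs as a formalism for representing functions, we should therefore know what a single network can compute on all graphs together. The usual measure of GNNs, comparison with the Weisfeiler--Leman (WL) tests \cite{xu,morris}, does not tell us this. It only tells us which pairs of inputs can be distinguished.

Geerts, Steegmans and Van den Bussche \cite{gsv} set up a framework for this question. They view a message-passing neural network (MPNN) as a \emph{global feature map transformer} (GFMT), which takes any graph with real features on its nodes and returns new features. Their language MPLang builds GFMTs from affine operations, arbitrary continuous activation functions, and summation over neighbors. They close by asking what MPLang can express, and in particular whether it can express the maximum over the neighbors. MPLang is a fragment of the tensor language $\TL$ of Geerts and Reutter \cite{gr}, in which summations range over node variables. The $k$-variable fragments $\TL_k$ model higher-order GNNs, and the same question arises for them.

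Every GFMT expressible in $\TL_k$ has two properties. It is continuous in the features, and it is invariant under a bounded number of rounds of the $k$-variable WL test. Let $\Inv_k$ be the class of all GFMTs with these two properties. This class is very large. Already $\Inv_2$ contains every continuous GFMT computed by a fixed number of message-passing rounds, whatever the aggregation functions, and even if the messages grow with the graph.

Our question is whether the two properties are the only limitations. There is good reason to doubt it. An expression contains a fixed number of summations, and a fixed number of reals cannot encode arbitrarily large multisets of reals continuously and injectively. We obtain the following answers.
\begin{enumerate}
\item Every GFMT in $\Inv_k$ is expressible in $\TL_{k+1}$, for every $k\ge2$ (Theorem~\ref{thmmain}). The expression is exact on all graphs and all real features.
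\item For every $k\ge2$, some GFMT in $\Inv_k$ is not expressible in $\TL_k$, not even up to a bounded error (Theorem~\ref{thmlower}).
\item The maximum over the neighbors is not expressible in MPLang, not even on stars with features in $[0,1]$ (Theorem~\ref{thmmax}).
\end{enumerate}
Identifying each language with the class of GFMTs it expresses, we arrive at
\begin{equation}\label{eqchain}
\TL_2\subsetneq\Inv_2\subsetneq\TL_3\subsetneq\Inv_3\subsetneq\TL_4\subsetneq\cdots.
\end{equation}
In particular, a GFMT is expressible in $\TL$ if and only if it is continuous and invariant under a bounded number of rounds of some WL test.

Section~\ref{secrel} reviews related work and Section~\ref{secdefs} gives the definitions. Sections \ref{secmain}, \ref{seclower} and \ref{secmax} prove the three theorems in turn. Section~\ref{seconc} discusses their scope and lists open problems. We use the theorems of Baire, Tietze and Brouwer in their textbook forms.

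\section{Related work}\label{secrel}

Closest to our main theorem are the approximation theorems of Azizian and Lelarge \cite{azizian} and of Geerts and Reutter \cite{gr}. They show that GNNs, or $\TL_k$ expressions, approximate the continuous functions that are invariant under the corresponding WL test. The number $n$ of nodes is fixed, the features come from a compact set, and the size of the network depends on $n$ and on the accuracy. Exact constructions for real features \cite{amir,fereydounian} use a width that grows with $n$. The recent symmetric circuits for WL-invariant functions \cite{bhattacharyya} also grow with $n$. Our theorem removes the approximation, the compactness and the dependence on $n$, at the price of one variable, and we show that this price must be paid.

Uniform expressiveness has mostly been studied for boolean features and specific activation functions, starting with Barcel\'o et al.\ \cite{barcelo}. Recent work compares activation functions within MPLang \cite{logical,boolean}. Rosenbluth, Toenshoff and Grohe \cite{rosenbluth} show that ReLU networks with summation can approximate the maximum for bounded features, but not for unbounded ones. Their lower bound relies on ReLU being piecewise linear, so it does not apply to full MPLang. Soeteman et al.\ \cite{soeteman} show that continuous combination functions are as expressive as arbitrary ones over a finite set of labels, and point out that this fails for real inputs. Our first two theorems determine the size of this gap, measured in variables.

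For functions on sets, Wagstaff et al.\ \cite{wagstaff} show that a single continuous sum-pooling step needs dimension $n$ to determine the maximum of $n$ reals. Syed, Nambiar and Siegel \cite{syed} use the Borsuk--Ulam theorem to show that a single pooling step over tuples also needs unbounded dimension to be universal. In our lower bounds, summations may be nested to any depth. Theorem~\ref{thmlower} combines the Borsuk--Ulam method with the graphs of Cai, F\"urer and Immerman \cite{cfi}, in the variant of \cite{furer}.

Finally, Theorem~\ref{thmmain} can be seen as a version of Kolmogorov's superposition theorem \cite{kolmogorov} that respects the symmetries of graphs and is uniform in the dimension. We follow the Baire category scheme of Hedberg \cite{hedberg} and Kahane \cite{kahane}. We also use the known idea of hashing countably many multisets by sums \cite{xu,amir}, and we run one copy of a network per node, as subgraph GNNs do \cite{frasca}. The new ingredients are a weighted majority argument that needs no node identifiers (Lemma~\ref{lemvote}), and a way to express its infinitely many scales by one summation (Lemma~\ref{lemfinite}).

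\section{Models and languages}\label{secdefs}

\subsection{Global feature map transformers}

Graphs are finite, nonempty, undirected and without loops. We write $[n]=\{1,\dots,n\}$. Fix a feature dimension $d\ge1$. An \emph{input} is a triple $\omega=(G,\chi,v)$, where $G$ is a graph, $\chi:V(G)\to\R^d$ is a \emph{feature map}, and $v\in V(G)$. The numbers $\chi(u)_i$ are the \emph{entries} of $\omega$. For a real function $\psi$, we write $\psi\omega$ for the input obtained by applying $\psi$ to every entry.

A \emph{GFMT} $T$ assigns a real number $T(G,\chi,v)$ to every input. This is a GFMT of type $d\to1$ in the sense of \cite{gsv}; higher output arities are handled componentwise. We call $T$ \emph{continuous} if $\chi\mapsto T(G,\chi,v)$ is continuous for all $G$ and $v$.

\subsection{MPLang and the tensor language}

The expressions of MPLang are
\[ e::=1\mid P_i\mid ae\mid e+e\mid f(e)\mid\Dia e, \]
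where $i\in[d]$, $a\in\R$, and $f:\R\to\R$ is continuous. At a node $v$, the value of $P_i$ is $\chi(v)_i$, and the value of $\Dia e$ is the sum of the values of $e$ at the neighbors of $v$. The other operations act pointwise.

The expressions of $\TL$ are
\[ e::=1\mid P_i(x)\mid E(x,y)\mid[x=y]\mid ae\mid e+e\mid f(e)\mid\textstyle\sum_xe, \]
where $x$ and $y$ are node variables. Here $E(x,y)$ and $[x=y]$ are the indicators of adjacency and equality, and $\sum_x$ sums over all nodes. We write $e(G,\chi,\nu)$ for the value of $e$ under a valuation $\nu$ of its free variables. An expression with one free variable defines a GFMT. The \emph{depth} of an expression is the nesting depth of its summations. The fragment $\TL_k$ uses only the variables $x_1,\dots,x_k$.

We will use other variable names when convenient. If an expression has at most $k$ free variables, and each of its subexpressions of the form $\sum_xe$ has at most $k-1$, then it can be renamed into $\TL_k$. Indeed, going top-down, we give each bound variable a name that is not used by the free variables of its sum.

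\subsection{Invariance}

Let $k\ge2$. The \emph{$k$-variable WL test} assigns types to the tuples $\bar v\in V(G)^k$. The type $\tp_0(G,\chi,\bar v)$ records which components are equal, which are adjacent, and the feature vector of each. The type $\tp_{t+1}(G,\chi,\bar v)$ consists of $\tp_t(G,\chi,\bar v)$ and, for each $j\in[k]$, the multiset
\[ \{\!\{\tp_t(G,\chi,\bar v[j\mapsto u]):u\in V(G)\}\!\}. \]
This is the test for $k$-variable counting logic, and corresponds to dimension $k-1$ in the numbering of \cite{cfi}. For $t\ge1$, we write $(G,\chi,v)\equiv_{k,t}(G',\chi',v')$ if $(v,\dots,v)$ and $(v',\dots,v')$ have the same type $\tp_t$. A GFMT is \emph{$(k,t)$-invariant} if it agrees on equivalent inputs. The class $\Inv_k$ consists of the continuous GFMTs that are $(k,t)$-invariant for some $t$.

Isomorphic inputs are equivalent. We also use the following facts, which are immediate from the definitions by induction.
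\begin{description}
\item[(A)] A GFMT defined in $\TL_k$ with depth at most $t$ is continuous and $(k,t)$-invariant.
\item[(B)] Equivalent inputs have the same multiset of entries.
\item[(C)] If $\omega\equiv_{k,t}\omega'$, then $\psi\omega\equiv_{k,t}\psi\omega'$ for every function $\psi$, continuous or not.
\end{description}
The invariance in (A) remains true if we allow discontinuous functions, and arbitrary operations on multisets in place of summation.

\begin{example}\label{exmax}
Let $T_{\max}(G,\chi,v)$ be the largest feature of a neighbor of $v$, or $0$ if $v$ is isolated. This GFMT, called $T_3$ in \cite{gsv}, is continuous and $(2,1)$-invariant. So is the median over the neighbors. More generally, suppose that in each of $t$ rounds every node computes a new state from its own state, the multiset of its neighbors' states, and the multiset of all states. The result is $(2,t)$-invariant, whatever the state space and the update rule.
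\end{example}

\subsection{Functions of several arguments}

We recall Kolmogorov's result \cite{kolmogorov}.

\begin{kolm}
For every continuous $F:[0,1]^r\to\R$ there are continuous $g_j,\psi_{ji}:\R\to\R$ such that $F(y)=\sum_{j=0}^{2r}g_j\bigl(\sum_{i=1}^r\psi_{ji}(y_i)\bigr)$.
\end{kolm}

To deal with unbounded domains, fix a homeomorphism $\sigma:\R\to(0,1)$.

\begin{lemma}\label{lemdamp}
For finitely many continuous $F_j:\R^r\to\R$, there is a continuous $\Theta:\R\to(0,\infty)$ such that
\[ F_j(y)=\Theta(\|y\|_2^2)\,\tilde F_j(\sigma(y_1),\dots,\sigma(y_r)), \]
where each $\tilde F_j$ is continuous on $[0,1]^r$ and zero on its boundary.
\end{lemma}
\begin{proof}
Take $\Theta(s)=(1+|s|)\bigl(1+\max_j\max_{\|y\|_2^2\le|s|}|F_j(y)|\bigr)$. Then $F_j(y)/\Theta(\|y\|_2^2)$ tends to $0$ as $\|y\|_2\to\infty$.
\end{proof}

Products are expressible, since $4yy'=(y+y')^2-(y-y')^2$. By the lemma and the Superposition Theorem, we may therefore write $F(e_1,\dots,e_r)$ for any continuous $F:\R^r\to\R$. This abbreviates a term in $e_1,\dots,e_r$ whose size depends only on $r$, and it adds neither variables nor depth. So our $\TL$ is the language of \cite{gr} with all continuous functions allowed, and MPLang is contained in $\TL_2$.

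\section{From invariance to expressions}\label{secmain}

\begin{theorem}\label{thmmain}
Let $k\ge2$ and $t\ge1$. Every continuous $(k,t)$-invariant GFMT is defined by a $\TL_{k+1}$ expression of depth $t+2$, whose size depends only on $k$, $t$ and $d$.
\end{theorem}

Here the size is the number of symbols, with a constant or a function counting as one symbol. In particular, a continuous GFMT that is defined with $k$ variables, using discontinuous functions and arbitrary aggregations, can be defined with $k+1$ variables using only continuous functions and summation.

We first explain the idea. In Kolmogorov's formula, each of the $2r+1$ summands rounds the arguments to a grid of its own and votes for a value of $F$. A summand fails when an argument is too close to a grid line, but most summands succeed. We need a number of voters that grows with the graph, and the extra variable supplies them: the voters will be the entries themselves. Each entry uses three grids, shifted by an amount that depends on its value.

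The difficulty is that nodes have no identifiers. Nearly equal entries fail together, and they may outnumber all the others. We thus want one vote per cluster of nearly equal entries, and we must achieve this continuously, at all scales at once.

We fix $k$, $t$ and $d$ for the rest of this section and write $\equiv$ for $\equiv_{k,t}$.

\subsection{Rational inputs}

An input is \emph{rational} if all its entries are.

\begin{lemma}\label{lemhash}
There is a $\TL_k$ expression $Q(x_1)$ of depth $t$ such that, for all rational inputs, $Q(\omega)=Q(\omega')$ implies $\omega\equiv\omega'$.
\end{lemma}
\begin{proof}
For every countable $Y\subseteq\R^r$ there is a continuous $f$ such that the numbers $f(y)$, $y\in Y$, are linearly independent over $\Q$. To see this, choose $w$ outside countably many hyperplanes, so that the numbers $\langle w,y\rangle$ are distinct. The analytic functions $\tau\mapsto\exp(\tau\langle w,y\rangle)$ are then linearly independent. Each of their countably many nontrivial rational combinations has countably many zeros. Choose $\tau$ outside all these zeros, and put $f(y)=\exp(\tau\langle w,y\rangle)$.

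Let $Q_0$ be $f_0$ applied to the list of all atomic expressions in $x_1,\dots,x_k$, and let
\[ Q_{s+1}=f_{s+1}\bigl(Q_s,\textstyle\sum_{x_1}Q_s,\dots,\sum_{x_k}Q_s\bigr). \]
Each $f_s$ is chosen as above, for the countable set of arguments that it receives on graphs with rational features. On such graphs, a sum of values of $Q_s$ determines the multiset of these values. By induction, the value of $Q_s$ determines $\tp_s$. Take $Q=Q_t(x_1,\dots,x_1)$, with bound variables renamed.
\end{proof}

\subsection{A weighted majority}

Let $z_1,\dots,z_m\in[0,1]$. For integers $l\ge0$, put
\[ \kappa_l(y)=\min\bigl(1,\max(0,2-2^l|y|)\bigr),\qquad N_l(a)=\sum_{b=1}^m\kappa_l(z_b-z_a). \]
So $N_l(a)$ is a continuous count of the numbers within distance about $2^{-l}$ of $z_a$. We have $1\le N_{l+1}(a)\le N_l(a)\le N_0(a)=m$.

A \emph{voter} is a pair $(a,c)\in[m]\times\{0,1,2\}$. Given an integer $M\ge1$ and a margin $\eta>0$, put
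\[ \lambda_c(z,z')=Mz'-\frac c3-\frac z6. \]
We say that $b\in[m]$ \emph{spoils} $(a,c)$ if $\lambda_c(z_a,z_b)$ is at distance less than $\eta$ from $\Z$. The case $b=a$ is included. A voter is \emph{bad} if some $b$ spoils it, and \emph{good} otherwise. Given an integer $L\ge1$, the \emph{weight} of $(a,c)$ is
\[ W(a)=\frac1{3mL}\sum_{l=1}^L\frac1{N_l(a)}. \]
Let $W_\good$ and $W_\bad$ be the total weights of the good and of the bad voters. Note that $W_\good+W_\bad\le1$.

\begin{lemma}\label{lemvote}
For all $m$ and $M$ there are $L$ and $\eta\in(0,1/2)$ such that $W_\good-W_\bad\ge1/(4m)$ for all $z\in[0,1]^m$.
\end{lemma}
\begin{proof}
Let $B=m^2(1+\log_2(48M))$. Choose $L\ge4(3m+1)B$ and $\eta=2^{-L}/24$.

Call $l\in[L]$ \emph{clean} if every distance $|z_a-z_b|$ is either at most $2^{-l}/(24M)$ or at least $2^{1-l}$. Each distance violates this for at most $1+\log_2(48M)$ values of $l$. Hence at most $B$ values are not clean.

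Let $l$ be clean. Then $|z_a-z_b|<2^{1-l}$ defines an equivalence relation on $[m]$, whose classes we call clusters, and $N_l(a)$ is the size of the cluster of $a$. Suppose there are $j$ clusters. Divide the voters $(a,c)$ into $3j$ groups, according to $c$ and the cluster of $a$. The numbers $1/N_l(a)$ add up to exactly $1$ in each group.

We claim that the members of one cluster spoil voters in at most one group. Suppose that $b$ spoils $(a,c)$, that $b'$ spoils $(a',c')$, and that $b$ and $b'$ are in the same cluster. Then the distance from
\[ \frac{c-c'}3+\frac{z_a-z_{a'}}6 \]
to $\Z$ is at most $2\eta+M|z_b-z_{b'}|\le2^{-l}/8$. If $c\ne c'$, this distance would be at least $1/6$. So $c=c'$, and then $|z_a-z_{a'}|\le\frac34\,2^{-l}$. Thus $a$ and $a'$ are in the same cluster, as claimed.

It follows that at most $j$ of the $3j$ groups contain a bad voter. Therefore
\[ \sum_{(a,c)\ \good}\frac1{N_l(a)}-\sum_{(a,c)\ \bad}\frac1{N_l(a)}\ \ge\ 2j-j\ \ge\ 1. \]
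When $l$ is not clean, the left-hand side is at least $-3m$. Summing over $l$ gives
\[ W_\good-W_\bad\ge\frac{L-B-3mB}{3mL}\ge\frac1{4m}.\qedhere \]
\end{proof}

\subsection{Superposition over all scales}

Let $\Omega_n$ be the space of inputs with node set $[n]$ and entries in $[0,1]$. It is a finite disjoint union of cubes, so it is compact. Let $m=nd$, and list the entries of $\omega\in\Omega_n$ as $z_1,\dots,z_m$. Let $\mathcal C_n$ be the space of continuous functions on $\Omega_n$ that agree on equivalent inputs. It is a separable Banach space under the supremum norm.

Let $\mathcal G$ be the Banach space of sequences $g=(g_l)_{l\ge1}$ of bounded continuous functions $\R\to\R$ with finite norm $\|g\|=\sum_l\|g_l\|_\infty$. For a triple $\varphi=(\varphi_0,\varphi_1,\varphi_2)\in C([0,1]^2)^3$, define
\begin{equation}\label{eqS}
h_{a,c}(\omega)=Q\bigl(\varphi_c(z_a,\cdot)\,\omega\bigr),\qquad
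(S_\varphi g)(\omega)=\sum_{(a,c)}\ \sum_{l\ge1}\frac{g_l(h_{a,c}(\omega))}{N_l(a)}.
\end{equation}
In words, voter $(a,c)$ replaces every entry $z$ by $\varphi_c(z_a,z)$ and evaluates $Q$.

The series converges uniformly, so $S_\varphi g$ is continuous. It also agrees on equivalent inputs. Indeed, by (B) the entries of two equivalent inputs can be matched by value. Matched entries have the same counts $N_l$, and by (C) and (A) they have the same values $h_{a,c}$. So $S_\varphi:\mathcal G\to\mathcal C_n$ is a linear operator of norm at most $3m$.

\begin{lemma}\label{lemdense}
Let $F\in\mathcal C_n$ with $\|F\|=1$. Let $U_F$ be the set of triples $\varphi$ for which there is a $g\in\mathcal G$ with finitely many nonzero terms, $\|g\|\le1$, and $\|F-S_\varphi g\|<1-1/(7m)$. Then $U_F$ is open and dense in $C([0,1]^2)^3$.
\end{lemma}
\begin{proof}
For a fixed such $g$, the value $(S_\varphi g)(\omega)$ is jointly continuous in $\varphi$ and $\omega$. Since $\Omega_n$ is compact, $U_F$ is open.

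For density, let a triple $\varphi^*$ and $\epsilon>0$ be given. Choose $M$ so large that changing every argument by at most $2/M$ changes each $\varphi^*_c$ by at most $\epsilon$, and changing every entry by at most $2/M$ changes $F$ by at most $1/(12m)$. Take $L$ and $\eta$ from Lemma~\ref{lemvote}.

For $c\in\{0,1,2\}$ and $i,j\in\Z$, let the \emph{cell} $D_{c,i,j}$ consist of the points $(z,z')\in[0,1]^2$ with
\[ \lambda_c(z,z)\in[i+\eta,i+1-\eta]\quad\text{and}\quad\lambda_c(z,z')\in[j+\eta,j+1-\eta]. \]
We keep only the finitely many nonempty cells. They are compact, and for fixed $c$ they are disjoint. Within a cell, $z$ varies by at most $1/(M-1/6)\le2/M$, and $z'$ by at most $7/(6M)\le2/M$.

Choose pairwise distinct rationals $q_{c,i,j}$ with $|q_{c,i,j}-\varphi^*_c|\le2\epsilon$ on $D_{c,i,j}$. By Tietze's theorem there is a triple $\varphi$, within distance $2\epsilon$ of $\varphi^*$, with $\varphi_c=q_{c,i,j}$ on each $D_{c,i,j}$. We show that $\varphi\in U_F$.

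Let $\pi$ map each $q_{c,i,j}$ to the second coordinate of some point of $D_{c,i,j}$. Suppose that the voter $(a,c)$ is good for $\omega$, and put $\omega_{a,c}=\varphi_c(z_a,\cdot)\,\omega$. Every point $(z_a,z_b)$ lies in a cell with first index $c$. So all entries of $\omega_{a,c}$ are among the chosen rationals, and $\pi\omega_{a,c}$ differs from $\omega$ by at most $2/M$ in every entry. Define
\[ \gamma(Q(\omega_{a,c}))=F(\pi\omega_{a,c}), \]
for all $\omega\in\Omega_n$ and all voters $(a,c)$ that are good for $\omega$. This is well defined by Lemma~\ref{lemhash}, fact (C), and the invariance of $F$. It defines $\gamma$ on a finite set, so $\gamma$ extends to a continuous function $\R\to[-1,1]$. By construction, every good voter satisfies
\[ |\gamma(h_{a,c}(\omega))-F(\omega)|\le\frac1{12m}. \]

Put $g_l=\gamma/(3mL)$ for $l\le L$, and $g_l=0$ for $l>L$. Then $\|g\|\le1$ and $(S_\varphi g)(\omega)=\sum_{(a,c)}W(a)\,\gamma(h_{a,c}(\omega))$. Separating the good voters from the bad ones, Lemma~\ref{lemvote} gives
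\[ |F(\omega)-(S_\varphi g)(\omega)|\le(1-W_\good)+\frac1{12m}+W_\bad\le1-\frac1{6m}.\qedhere \]
\end{proof}

\begin{lemma}\label{lemonto}
There is a single triple $\varphi$ such that $S_\varphi:\mathcal G\to\mathcal C_n$ is surjective for every $n$.
\end{lemma}
\begin{proof}
For each $n$, choose a countable dense subset of the unit sphere of $\mathcal C_n$. By Baire's theorem, some $\varphi$ lies in $U_F$ for all the chosen $F$, over all $n$.

Fix $n$ and let $\rho=1-1/(8m)$. By density and scaling, every $F\in\mathcal C_n$ admits a $g$ with $\|g\|\le\|F\|$ and $\|F-S_\varphi g\|\le\rho\|F\|$. Applying this repeatedly to the remainder, we obtain $g^{(0)},g^{(1)},\dots$ with $\|g^{(i)}\|\le\rho^i\|F\|$ and $F=S_\varphi\sum_ig^{(i)}$.
\end{proof}

We fix this $\varphi$ from now on, and extend each $\varphi_c$ continuously to $\R^2$.

\subsection{Removing the infinite sum}

Formula~\eqref{eqS} involves infinitely many counts $N_l(a)$, whereas an expression has finitely many summations. However, $N_l(a)$ only changes at the scales $l$ where some entry $z_b$ is at distance about $2^{-l}$ from $z_a$. We let that entry account for the change.

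\begin{lemma}\label{lemfinite}
There is a continuous $A:\R^2\to\R^4$ with the following property. For every $m$ and every $g\in\mathcal G$ there is a continuous $R:\R\times\R^4\times\R\to\R$ such that, for all $z\in[0,1]^m$, $a\in[m]$ and $h\in\R$,
\[ \sum_{l\ge1}\frac{g_l(h)}{N_l(a)}=\sum_{b=1}^mR\Bigl(z_b-z_a,\ \sum_{b'=1}^mA(z_b-z_a,z_{b'}-z_a),\ h\Bigr). \]
\end{lemma}
\begin{proof}
For $l\ge0$ put $\Gamma_l=\sum_{j>l}g_j$, $\beta_l=\kappa_l-\kappa_{l+1}$ and $w_l=2^{-l}\beta_l$. Then $\|\Gamma_l\|_\infty\to0$ and $0\le\beta_l\le1$. Moreover, $\beta_l(\delta)=0$ unless $2^{-l-1}<|\delta|<2^{1-l}$. So for each $\delta$, at most one even $l$ and at most one odd $l$ have $\beta_l(\delta)\ne0$.

Summation by parts, in which all series converge absolutely, gives
\begin{align}
\sum_{l\ge1}\frac{g_l(h)}{N_l(a)}
&=\frac{\Gamma_0(h)}m+\sum_{l\ge0}\Gamma_l(h)\Bigl(\frac1{N_{l+1}(a)}-\frac1{N_l(a)}\Bigr)\notag\\
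&=\sum_{b=1}^m\Bigl(\frac{\Gamma_0(h)}{m^2}+\sum_{l\ge0}\frac{\Gamma_l(h)\,\beta_l(z_b-z_a)}{N_l(a)\,N_{l+1}(a)}\Bigr).\label{eqparts}
\end{align}

Index the coordinates of $\R^4$ by pairs $(s,j)\in\{0,1\}^2$, and define
\begin{align*}
A_{s,j}(\delta,\delta')&=\sum_{l\bmod2=s}w_l(\delta)\,\kappa_{l+j}(\delta'),\\
R_s(\delta,y,h)&=\sum_{l\bmod2=s}\Gamma_l(h)\,\beta_l(\delta)\,
\frac{w_l(\delta)^2}{\max(y_{s,0},w_l(\delta))\,\max(y_{s,1},w_l(\delta))}.
\end{align*}
A term of $R_s$ is read as $0$ where $\beta_l(\delta)=0$.

The series for $A$ converges uniformly, so $A$ is continuous. Each term of $R_s$ is continuous, because the fraction is continuous and lies in $[0,1]$ wherever $\beta_l(\delta)>0$. At most one term is nonzero at any point, and the $l$-th term is bounded by $\|\Gamma_l\|_\infty$. So this series also converges uniformly, and $R_s$ is continuous.

Now let $\delta=z_b-z_a$ and $y=\sum_{b'}A(\delta,z_{b'}-z_a)$. If $l$ has parity $s$ and $\beta_l(\delta)>0$, then
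\[ y_{s,j}=w_l(\delta)N_{l+j}(a)\ge w_l(\delta), \]
so the fraction equals $1/(N_l(a)N_{l+1}(a))$. By \eqref{eqparts}, the function $R=\Gamma_0(h)/m^2+R_0+R_1$ is as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmmain}]
Let $T$ be continuous and $(k,t)$-invariant. It suffices to consider graphs whose node set is some $[n]$. For each $n$, apply Lemma~\ref{lemdamp} to the finitely many functions $\chi\mapsto T(G,\chi,v)$ with $V(G)=[n]$. This gives
\[ T(\omega)=\Theta_n(\|\chi\|_2^2)\,F_n(\sigma\omega), \]
where $F_n$ is continuous on $\Omega_n$, and zero whenever some entry is $0$ or $1$. By (B) and (C), we have $F_n\in\mathcal C_n$. By Lemma~\ref{lemonto}, $F_n=S_\varphi g$ for some $g$. Let $R^{(n)}$ be the function that Lemma~\ref{lemfinite} gives for $g$ and $m=nd$. Interpolating linearly in $n$, we obtain continuous functions $\Theta$ and $R$ with $\Theta(n,\cdot)=\Theta_n$ and $R(n,\cdot)=R^{(n)}$ for all $n$.

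Consider the expressions
\[ \mathbf n=\sum_u1,\qquad\mathbf r=\sum_u\sum_{i\in[d]}P_i(u)^2,\qquad Z_i(u)=\sigma(P_i(u)), \]
and the quadruples of expressions
\[ Y_{i,j}(p,q)=\sum_u\sum_{j'\in[d]}A\bigl(Z_j(q)-Z_i(p),\,Z_{j'}(u)-Z_i(p)\bigr). \]
Let $H_{i,c}(x,p)$ be obtained from $Q(x)$ by replacing every atom $P_j(u)$, for any variable $u$, by $\varphi_c(Z_i(p),Z_j(u))$, where $p$ is a fresh variable. By \eqref{eqS} and Lemma~\ref{lemfinite}, with the entries $a$ and $b$ written as $(p,i)$ and $(q,j)$, the GFMT $T$ is defined by
\[ \Theta(\mathbf n,\mathbf r)\cdot\sum_p\sum_q\sum_{i,j\in[d]}\sum_{c=0}^2
R\bigl(\mathbf n,\ Z_j(q)-Z_i(p),\ Y_{i,j}(p,q),\ H_{i,c}(x,p)\bigr). \]

The sums over $i$, $j$, $j'$ and $c$ are ordinary additions of fixed length. Every summation in $Q$ has at most $k-1$ free variables, so every summation in $H_{i,c}$ has at most $k$. All other summations have at most $2\le k$ free variables. The expression can therefore be renamed into $\TL_{k+1}$. Its depth is $t+2$, and only the functions $\Theta$ and $R$ depend on $T$.
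\end{proof}

\section{The extra variable is necessary}\label{seclower}

The language $\TL_k$ has the same distinguishing power as the $k$-variable test \cite{gr}. One might therefore hope to improve Theorem~\ref{thmmain} to $k$ variables. This is impossible.

\begin{theorem}\label{thmlower}
For every $k\ge2$ there is a GFMT $U_k\in\Inv_k$, with $d=1$, such that $\sup_\omega|U_k(\omega)-e(\omega)|=\infty$ for every $\TL_k$ expression $e(x_1)$.
\end{theorem}

We rely on the following classical result \cite{matousek}.

\begin{borsuk}
Let $N>D$. For every continuous map $F$ from the unit sphere of $\R^N$ to $\R^D$, there is a point $\theta$ with $F(\theta)=F(-\theta)$.
\end{borsuk}

\paragraph{The GFMT}
Let $K(y,y')=\min(1,|y|)\cdot\max(0,1-|y-y'|)$, and put
\[ U_k(G,\chi,v)=|V(G)|\sum K(\chi(w),\chi(w')). \]
The sum ranges over all $(u_2,\dots,u_k,w,w')$ such that $u_2,\dots,u_k$ are pairwise adjacent, each $u_j$ is adjacent to both $v$ and $w$, and $w'$ is adjacent to $v$.

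Clearly $U_k$ is continuous. For each real $y$, the tuples $(u_2,\dots,u_k,w)$ as above with $\chi(w)=y$ can be counted with $k$ variables and depth $k$, since $w$ can reuse the variable of $v$. So their number is $(k,k)$-invariant. The same holds for the number of neighbors of $v$ with feature $y'$, and for $|V(G)|$. These numbers determine $U_k$, so $U_k\in\Inv_k$.

\paragraph{The graphs}
Call $0,\dots,k$ the \emph{base vertices}, and the unordered pairs of distinct base vertices the \emph{base edges}. Let $\varepsilon=\{0,1\}$, and fix $N\ge1$. For a base vertex $b$, let $X_b$ consist of the triples $(b,S,i)$, where $S$ is a set of base edges at $b$ of even size, $i\in[N]$ if $b=0$, and $i=1$ otherwise.

The graph $G$ has node set $X_0\cup\dots\cup X_k$. Nodes $(b,S,i)$ and $(b',S',i')$ are adjacent if $b\ne b'$ and the base edge $\{b,b'\}$ belongs to both or to neither of $S$ and $S'$. For a base edge $\alpha=\{b,b'\}$, the graph $G_\alpha$ is obtained from $G$ by complementing the edges between $X_b$ and $X_{b'}$.

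For $\theta\in[-1,1]^N$, let $\chi_\theta$ be $0$ outside $X_0$, and let
\[ \chi_\theta(0,S,i)=\begin{cases}4i+\theta_i&\text{if }\varepsilon\notin S,\\4i-\theta_i&\text{if }\varepsilon\in S.\end{cases} \]

Let $\alpha$ and $\alpha'$ be distinct base edges at $b$. The \emph{flip} of $\alpha$ and $\alpha'$ maps each $(b,S,i)\in X_b$ to $(b,S\mathbin\triangle\{\alpha,\alpha'\},i)$, and fixes all other nodes. It is an isomorphism from $G_\alpha$ to $G_{\alpha'}$. It carries $\chi_\theta$ to $\chi_{-\theta}$ if $b=0$ and $\varepsilon\in\{\alpha,\alpha'\}$, and to $\chi_\theta$ otherwise.

Let $e$ be a $\TL_k$ expression. We call $\theta$ \emph{balanced} for $e$ if
\begin{equation}\label{eqbal}
\sum_{u\in X_0}e'(G,\chi_\theta,\nu[x\mapsto u])=\sum_{u\in X_0}e'(G,\chi_{-\theta},\nu[x\mapsto u])
\end{equation}
for every subexpression $\sum_xe'$ of $e$ and every valuation $\nu$ of its free variables that avoids $X_0$. A base vertex $b$ is \emph{vacant} for a valuation $\nu$ if $\nu$ takes no value in $X_b$.

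\begin{lemma}\label{lemgame}
Let $\theta$ be balanced for $e$, and let $\tau\in\{\theta,-\theta\}$. Let $e_0$ be a subexpression of $e$, let $\nu$ be a valuation of its free variables, and let $\alpha$ be a base edge with a vacant endpoint. Then $e_0(G_\alpha,\chi_\tau,\nu)=e_0(G,\chi_\tau,\nu)$.
\end{lemma}
\begin{proof}
By induction on $e_0$. The two graphs have the same edges among the values of $\nu$, which settles the atoms. The pointwise operations are immediate, since restricting $\nu$ keeps vacant vertices vacant.

Let $e_0=\sum_xe'$. It has at most $k-1$ free variables, so at least two base vertices are vacant for $\nu$. It suffices to show, for each base vertex $b$, that the part of the sum over $X_b$ is the same in both graphs. If $\alpha$ has a vacant endpoint other than $b$, the induction hypothesis applies to each term.

Otherwise, $b$ is the only vacant endpoint of $\alpha$. Choose a vacant $b'\ne b$ and put $\alpha'=\{b,b'\}$, so that $\alpha'\ne\alpha$. The flip of $\alpha$ and $\alpha'$ fixes the values of $\nu$, permutes $X_b$, and carries $\chi_\tau$ to $\chi_{\tau'}$ with $\tau'=\pm\tau$. Hence
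\begin{align*}
\sum_{u\in X_b}e'(G_\alpha,\chi_\tau,\nu[x\mapsto u])
&=\sum_{u\in X_b}e'(G_{\alpha'},\chi_{\tau'},\nu[x\mapsto u])\\
&=\sum_{u\in X_b}e'(G,\chi_{\tau'},\nu[x\mapsto u]).
\end{align*}
The second step uses the induction hypothesis, as $b'$ is still vacant. If $\tau'=\tau$, we are done. If not, then $b=0$, so $\nu$ avoids $X_0$, and \eqref{eqbal} lets us replace $\tau'$ by $\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmlower}]
Let $e(x_1)$ be a $\TL_k$ expression. The number $D$ of conditions \eqref{eqbal} does not depend on $N$, because $X_1,\dots,X_k$ do not. Their left-hand sides are continuous in $\theta$. For any $N>D$, the Borsuk--Ulam theorem thus gives a balanced $\theta$ with $\|\theta\|_2=1$. Let $v=(1,\emptyset,1)$. By Lemma~\ref{lemgame},
\[ e(G,\chi_\theta,v)=e(G_\varepsilon,\chi_\theta,v). \]

We now evaluate $U_k$ on these two inputs. Features in $X_0$ are at least $3$, and all others are $0$. So only tuples with $w,w'\in X_0$ contribute. In such a tuple, $u_2,\dots,u_k$ comprise one node from each of $X_2,\dots,X_k$. The conditions on $(u_2,\dots,u_k,w)$ involve no edge between $X_0$ and $X_1$, so they are the same in $G$ and in $G_\varepsilon$.

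Consider the sets $S$ of the nodes $w,v,u_2,\dots,u_k$. Their sizes are even, and every base edge other than $\varepsilon$ occurs in zero or two of them. Hence $\varepsilon$ also occurs an even number of times. As the set of $v$ is empty, $\varepsilon$ is not in the set of $w$. So $\chi_\theta(w)=4i+\theta_i$, where $i$ is the index of $w$. The number $C$ of tuples $(u_2,\dots,u_k,w)$ with a given index $i$ does not depend on $i$. Taking all sets empty shows that $C\ge1$.

For each $j\in[N]$, the node $v$ has $2^{k-2}$ neighbors in $X_0$ with index $j$, in either graph. Their feature is $4j+\theta_j$ in $G$, and $4j-\theta_j$ in $G_\varepsilon$. Terms with $i\ne j$ vanish. Therefore
\begin{align*}
U_k(G,\chi_\theta,v)-U_k(G_\varepsilon,\chi_\theta,v)
&=|V(G)|\,C\,2^{k-2}\sum_{i=1}^N\min(1,2|\theta_i|)\\
&\ge N\sum_{i=1}^N\theta_i^2=N.
\end{align*}
So $e$ errs by at least $N/2$ on one of the two inputs, and $N$ is arbitrarily large.
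\end{proof}

\begin{corollary}
The inclusions in \eqref{eqchain} hold and are strict.
\end{corollary}
\begin{proof}
By (A) and Theorems \ref{thmmain} and \ref{thmlower}, it remains to show $\Inv_k\ne\TL_{k+1}$. This is the classical separation of \cite{cfi}. In our notation, $\theta=0$ is balanced for every expression. So Lemmas \ref{lemgame} and \ref{lemhash} give $(G,\chi_0,v)\equiv_{k,t}(G_\varepsilon,\chi_0,v)$ for all $t$. By the parity argument above, $v$ lies in a $(k+1)$-clique of $G$, but in none of $G_\varepsilon$. Such cliques can be counted in $\TL_{k+1}$.
\end{proof}

\section{The maximum over the neighbors}\label{secmax}

By Theorem~\ref{thmmain}, the GFMT $T_{\max}$ of Example~\ref{exmax} is expressible in $\TL_3$ with depth $3$. We now show that message passing alone cannot express it.

\begin{theorem}\label{thmmax}
No MPLang expression with $s$ occurrences of $\Dia$ agrees with $T_{\max}$ on the star with $s(s+1)/2+1$ leaves for all features in $[0,1]$. In particular, $T_{\max}$ is not expressible in MPLang.
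\end{theorem}

The leaves hear from the center, so their later messages can depend on the earlier sums. We will fix the sums one at a time, using a few small features to cancel the effect of the larger ones.

In this section, intervals are compact and have positive length. For a tuple $x$ of reals, we write $\Phi[x]=\sum_i\Phi(x_i)$. The next proof uses the known fact that a sum of arcs in independent directions has interior points \cite{banakh}; we include the short argument.

\begin{lemma}\label{lemmask}
Let $I$ be an interval, let $\Phi:I\to\R^j$ be continuous, and let $q\ge1$. There are an interval $I'\subseteq I$ and a vector $b$ such that every $x\in(I')^q$ admits a $y\in I^j$ with $\max y<\min I'$ and $\Phi[x]+\Phi[y]=b$.
\end{lemma}
\begin{proof}
For an interval $J\subseteq I$, let $V_J$ be the linear span of the differences of values of $\Phi$ on $J$. Choose $J$ such that $V=V_J$ has minimal dimension $r\le j$. Let $J_-$ and $J_+$ be the left and right thirds of $J$. By minimality, $V_{J_-}=V$. So there are $y_0,\dots,y_r\in J_-$ such that the vectors $w_i=\Phi(y_i)-\Phi(y_0)$, $i\in[r]$, form a basis of $V$.

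The set $Y=\{\Phi[y]:y\in J_-^j\}$ lies in the affine space $j\Phi(y_0)+V$. We claim that it has an interior point $y^*$ there. This is trivial if $r=0$. Otherwise, define continuous maps $\gamma_i:\R\to V$ by
\[ \gamma_i(\tau)=\Phi(y_0+\tau(y_i-y_0))-\Phi(y_0)\ \text{ for }\tau\in[0,1],\qquad\gamma_i(\tau+1)=\gamma_i(\tau)+w_i. \]
Identify $V$ with $\R^r$ through the basis. The map $\gamma(\tau_1,\dots,\tau_r)=\sum_i\gamma_i(\tau_i)$ is at bounded distance from the identity, so it is surjective by Brouwer's theorem. Hence the integer translates of the compact set $\gamma([0,1]^r)$ cover $V$. By Baire's theorem, this set has an interior point. Since $Y$ contains $j\Phi(y_0)+\gamma([0,1]^r)$, the claim follows.

Take $x^*\in J_+$ and $b=y^*+q\Phi(x^*)$. Let $I'\subseteq J_+$ be a small interval containing $x^*$. For $x\in(I')^q$, the point $b-\Phi[x]$ lies in $y^*+V$ and is close to $y^*$. So it lies in $Y$, provided $I'$ is small enough.
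\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmmax}]
Let $p=s(s+1)/2+1$. Give the center the feature $0$, and the leaves the features $x_1,\dots,x_p\in[0,1]$. List the summations of the expression $e$ as $\Dia e_1,\dots,\Dia e_s$, each after those it contains. Let $a_j$ be the value of $\Dia e_j$ at the center.

At a leaf, $\Dia e_j$ equals the value of $e_j$ at the center. By induction on subexpressions, the value of $e$ at the center is therefore a function of $a_1,\dots,a_s$, and
\begin{equation}\label{eqstar}
a_j=\sum_{i=1}^pf_j(x_i,a_1,\dots,a_{j-1})
\end{equation}
for continuous functions $f_j$.

Let $p_j=p-j(j+1)/2$. We construct intervals $[0,1]=I_0\supseteq\dots\supseteq I_s$ and reals $\alpha_1,\dots,\alpha_s$. Writing $\Phi_j(y)=\bigl(f_i(y,\alpha_1,\dots,\alpha_{i-1})\bigr)_{i\in[j]}$, we maintain the following property.
\begin{quote}
Every $x\in I_j^{p_j}$ has a \emph{completion}: a tuple $y$ of $p-p_j$ numbers in $[0,\min I_j]$ with $\Phi_j[x]+\Phi_j[y]=(\alpha_1,\dots,\alpha_j)$.
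\end{quote}
This is trivial for $j=0$. Suppose it holds for $j-1$, so that $\Phi_j$ is defined. Lemma~\ref{lemmask}, applied to $I_{j-1}$, $\Phi_j$ and $p_j$, gives an interval $I_j$ and a vector $b$. In particular, some $x^\circ\in I_{j-1}^{p_{j-1}}$ has $\Phi_j[x^\circ]=b$. Let $y^\circ$ be a completion of $x^\circ$. The first $j-1$ coordinates of $b+\Phi_j[y^\circ]$ are $\alpha_1,\dots,\alpha_{j-1}$, and we let $\alpha_j$ be the last one. For any $x\in I_j^{p_j}$, the tuple given by Lemma~\ref{lemmask}, followed by $y^\circ$, is then a completion.

Finally, $p_s=1$. Put any $x\in I_s$, together with a completion, on the leaves. By \eqref{eqstar} and induction, $a_j=\alpha_j$ for all $j$. So the value of $e$ at the center does not depend on $x$, whereas the value of $T_{\max}$ is $x$.
\end{proof}

\section{Concluding remarks}\label{seconc}

Continuity and bounded-round WL invariance characterize the tensor language exactly. It follows that no aggregation operator adds to its power on continuous GFMTs. Extra operators can at most save one variable. It also follows that a lower bound against $\TL_{k+1}$, for a GFMT in $\Inv_k$, must use more about the activation functions than their continuity.

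As in Kolmogorov's theorem, the activation functions that we obtain may be very irregular, and we make no claim about learning them. On graphs with at most $n$ nodes and features from a compact set, they can be approximated by ReLU networks, by the argument of \cite[Section~6]{gsv}. These networks grow with $n$ and with the accuracy, but the number of distinct summations does not.

Several questions remain open. We have no semantic characterization of MPLang itself, or of a single fragment $\TL_k$. We do not know whether $T_{\max}$ is expressible in $\TL_2$, or whether the depth $t+2$ is optimal. Finally, how many extra variables are needed when the edges also carry real features?

\end{document}
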